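# How much polynomial smoothing does early stopping need out of sample?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel gradient descent and kernel ridge regression stopped by the minimum discrepancy principle, with residuals weighted by a power $\alpha\in[0,1]$ of the Gram matrix. We ask when this rule predicts well at new covariates without an emergency stop. Without smoothing it can fail badly. For the Gaussian kernel and Gaussian covariates, the squared prediction error exceeds $e^{\sqrt n}$ with limiting probability at least $1/2$, although the in-sample risk tends to zero. For every $\alpha>0$ we find the exact order of the worst-case prediction risk. Over all normalized kernels and all designs, the rule is uniformly consistent if and only if $\alpha>(5-\sqrt{17})/4$, and it is minimax-optimal if and only if $\alpha\ge1-1/\sqrt2$. Under eigenvalue decay $\mu_j\lesssim j^{-\beta}$ with $\beta\ge2$, it is optimal exactly for $1/(2\beta)<\alpha<1/\beta$, and the risk exponent jumps at the left endpoint. The main tool is a leave-one-out bound on the out-of-sample variance in terms of the smoothed Rademacher complexity.

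*MSC:* 62G05, 62G08. *Keywords:* early stopping, discrepancy principle, reproducing kernels, random design.

## 1. Introduction

An *early stopping rule* regularizes an iterative algorithm by choosing its running time from the data. In a reproducing kernel Hilbert space (RKHS), Raskutti, Wainwright and Yu [14] obtained optimal rates with a rule that requires the norm of the regression function. The *minimum discrepancy principle* requires only the noise level: it stops once the residuals are as small as the noise [2, 7]. Because the residual norm fluctuates strongly, several authors smooth the residuals before measuring them [4, 7, 13, 16].

Averyanov and Celisse [1] studied the rule $\tau_\alpha$ obtained by *polynomial smoothing*, in which the weight is the power $\alpha$ of the Gram matrix. For eigenvalues $\mu_j\asymp j^{-\beta}$, they obtained the optimal in-sample rate when $1/(\beta+1)\le\alpha<\min\{1/\beta,1/2\}$. Their random-design analysis covers only finite-rank kernels and $\alpha=0$.

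Unlike the rules analyzed under random design in [7, 13], $\tau_\alpha$ has no *emergency stop*, that is, no cap on the running time. It can therefore run far beyond time $n$, where the usual comparison of empirical and population norms gives no control. Does smoothing alone make the rule safe out of sample, and how much smoothing does that take?

**Contribution.** We answer this question with matching upper and lower bounds.

- Some smoothing is necessary. The rule $\tau_0$ can have infinite risk for a kernel of rank two (Proposition 3.1). It is inconsistent for the Gaussian kernel with Gaussian covariates, whatever the regression function in the RKHS (Theorem 3.2).
- For every $\alpha\in(0,1]$ we determine the worst-case prediction risk of $\tau_\alpha$ up to constants (Theorem 4.2). With no assumption on the eigenvalues, it is of order
$$n^{-1/2}+n^{\frac1{2\alpha}+\alpha-\frac52}.$$
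The second term has no in-sample counterpart, and it gives the two thresholds of the abstract. Below the first threshold, the risk is unbounded even for one fixed distribution (Theorem 4.5).
- For $\beta>1$, gradient descent stopped at $\tau_\alpha$ is minimax-optimal out of sample, simultaneously over all source conditions, if and only if $1/(2\beta)<\alpha<1/\beta$ (Corollary 4.4).

**Outline of the paper.** Section 2 sets up the framework. Section 3 treats the rule without smoothing, and Section 4 treats polynomial smoothing. Section 5 concludes. The longer proofs are in the Appendix.

## 2. Random-design regression and reproducing kernel framework

### 2.1. Model and notation

We observe $y_j=f^*(x_j)+\bar\varepsilon_j$ for $j=1,\dots,n$. The covariates are i.i.d. with law $\mathbb P_X$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the covariates. The variance is known, and we rescale so that $\sigma=1$. We write $\mathbb P_\varepsilon$ and $\mathbb E_\varepsilon$ for probability and expectation given the design. The norms of $L_2(\mathbb P_n)$ and $L_2(\mathbb P_X)$ are $\|\cdot\|_n$ and $\|\cdot\|_2$.

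Let $\mathbb K$ be a measurable kernel with separable RKHS $\mathcal H$. The covariance operators on $\mathcal H$ are defined by $\langle h,\Sigma h\rangle_{\mathcal H}=\|h\|_2^2$ and $\langle h,\widehat\Sigma h\rangle_{\mathcal H}=\|h\|_n^2$. The eigenvalues of $\Sigma$ are $\mu_1\ge\mu_2\ge\cdots$.

The operator $\widehat\Sigma$ and the matrix $K_n=(\mathbb K(x_i,x_j)/n)_{i,j}$ have the same positive eigenvalues $\hat\mu_1\ge\dots\ge\hat\mu_r$. We choose orthonormal eigenvectors $\hat v_i\in\mathcal H$ and $\hat u_i\in\mathbb R^n$ with $\hat v_i(x_j)=\sqrt{n\hat\mu_i}\,\hat u_{ij}$. With $Y=(y_j)_j$, put
$$Z_i=\langle\hat u_i,Y\rangle=G_i+\varepsilon_i,\qquad G_i=\sqrt{n\hat\mu_i}\,\langle f^*,\hat v_i\rangle_{\mathcal H}.$$
Given the design, the $\varepsilon_i$ are independent standard Gaussian variables. Sums over $i$ run from $1$ to $r$.

### 2.2. Assumptions

Fix $b\in(0,1]$, $L\ge1$, $\beta\ge1$, $R>0$ and $s\ge0$.

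**Assumption 1.** $b\le\mathbb K(x,x)\le1$ for all $x$.

**Assumption 2.** $\mu_j\le Lj^{-\beta}$ for all $j$.

**Assumption 3.** $f^*=\Sigma^sh$ with $\|h\|_{\mathcal H}\le R$.

Assumption 1 holds for Gaussian, Laplace and Matérn kernels, and for the Sobolev kernel $(1+\min\{x,x'\})/2$ on $[0,1]$. Since $\operatorname{tr}\Sigma\le1$, Assumption 2 is void when $\beta=1$. For $s=0$, Assumption 3 is the RKHS ball of [1].

Unless stated otherwise, constants depend only on $(\alpha,\beta,s,b,L,R)$. This includes those hidden in $\lesssim$ and $\asymp$. We assume that $n$ exceeds such a constant.

### 2.3. Spectral filter algorithms and stopping rules

For real $t\ge0$, the estimator is
$$f^t=\sum_i\gamma_t(\hat\mu_i)\frac{Z_i}{\sqrt{n\hat\mu_i}}\,\hat v_i=\gamma_t(\widehat\Sigma)f^*+\xi^t,$$
where $\xi^t$ is the same sum with $\varepsilon_i$ in place of $Z_i$. We consider two filters.

- Kernel ridge regression has $\gamma_t(\mu)=t\mu/(1+t\mu)$.
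- Gradient descent with step size $0<\eta\le1/2$, after $t/\eta$ iterations, has $\gamma_t(\mu)=1-(1-\eta\mu)^{t/\eta}$.

Put $\rho_t=1-\gamma_t$. For $\mu\in[0,1]$ and $z=t\mu$, both filters satisfy
$$e^{-2z}\le\rho_t(\mu)\le\frac1{1+z},\qquad \frac{1\wedge z}2\le\frac z{1+z}\le\gamma_t(\mu)\le1\wedge2z\le\frac{3z}{1+z}.\tag{1}$$
Gradient descent also satisfies $\rho_t(\mu)\le e^{-z}$.

The stopping rule of [1] is
$$\tau_\alpha=\inf\Big\{t\ge0:\ \sum_i\hat\mu_i^\alpha\rho_t(\hat\mu_i)^2Z_i^2\le\sum_i\hat\mu_i^\alpha\Big\}.\tag{2}$$
For $\alpha=0$ this is their rule based on the reduced empirical risk. If moreover $r=n$, it is the classical discrepancy principle.

### 2.4. Key quantities

Write $z_i=t\hat\mu_i$ and $\varphi(z)=z^\alpha(1\wedge z)$, and define
$$A(t)=\sum_i\varphi(z_i),\qquad V(t)=\frac1n\sum_i\Big(\frac{z_i}{1+z_i}\Big)^2\frac{\|\hat v_i\|_2^2}{\hat\mu_i}.$$
The first is a rescaling of the smoothed Rademacher complexity of [1]: in their notation, $\widehat{\mathcal R}_{n,\alpha}^2(t^{-1/2},\mathcal H)=R^2A(t)/(nt^{1+\alpha})$. The second is the out-of-sample variance of ridge regression. Both are non-decreasing in $t$, and for $u\ge1$,
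$$A(ut)\ge u^\alpha A(t),\qquad V(ut)\le u^2V(t),\qquad V(t)\le\mathbb E_\varepsilon\|\xi^t\|_2^2\le9V(t).\tag{3}$$

**Lemma 2.1.** *Let $f^*=0$ and $\alpha\in[0,1]$, and let $T>0$ depend only on the design. Then*
$$\mathbb E_\varepsilon\|f^{\tau_\alpha}\|_2^2\ge\mathbb P_\varepsilon(\tau_\alpha>T)\,V(T).$$

*Proof.* The time $\tau_\alpha$ is a function of $(\varepsilon_i^2)_i$. Averaging over the signs of the $\varepsilon_i$ removes the cross terms, so the left side equals
$$\sum_i\mathbb E_\varepsilon\big[\gamma_{\tau_\alpha}(\hat\mu_i)^2\varepsilon_i^2\big]\frac{\|\hat v_i\|_2^2}{n\hat\mu_i}.$$
The indicator of $\{\tau_\alpha>T\}$ is non-decreasing in $\varepsilon_i^2$. Chebyshev's association inequality therefore gives $\mathbb E_\varepsilon[\varepsilon_i^2\mathbb 1\{\tau_\alpha>T\}]\ge\mathbb P_\varepsilon(\tau_\alpha>T)$. Now use (1). ∎

## 3. The minimum discrepancy principle without smoothing

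For every bounded kernel and every $f^*\in\mathcal H$, the in-sample risk of $\tau_0$ is $O(n^{-1/2})$ [1, Theorem 3.1 and Lemma C.2]. This does not transfer to new covariates.

### 3.1. Finite-rank kernels

**Proposition 3.1.** *On $(0,1]$, take the rank-two kernel $\mathbb K(x,x')=\cos(x-x')$, the law $\mathbb P(X\le u)=1/\log(e/u)$, and $f^*=0$. Then $\mathbb E\|f^{\tau_0}-f^*\|_2^2=\infty$ for every $n\ge2$.*

*Proof.* Almost surely $r=2$. Let $T=1/\hat\mu_2$. By (1), $\tau_0>T$ whenever $e^{-4}\varepsilon_2^2>2$. Also $V(T)\ge\mu_2/(4n\hat\mu_2)$, where $\mu_2>0$. Since $\|\sin\|_{\mathcal H}=1$, we have $\hat\mu_2\le\|\sin\|_n^2\le\max_jx_j^2$. Finally, $\mathbb P(\max_jx_j\le u)=(\log(e/u))^{-n}$, so $\mathbb E[1/\hat\mu_2]=\infty$. Apply Lemma 2.1. ∎

*Remark.* The bounds in expectation in [1, Theorem 3.3 and Corollary 3.4] therefore need an additional hypothesis. The bound in probability there is not contradicted. For the rank-one kernel $xx'$, the same proof gives infinite risk for every $\alpha$. This is why Assumption 1 bounds the diagonal from below.

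### 3.2. The Gaussian kernel

Proposition 3.1 relies on rare samples from an unusual distribution. With infinite rank, failure occurs about half the time or more in a standard model.

**Theorem 3.2.** *Let $\mathbb K(x,x')=e^{-(x-x')^2/2}$ on $\mathbb R$ and $\mathbb P_X=\mathcal N(0,1)$. For both filters and every $f^*\in\mathcal H$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(\|f^{\tau_0}-f^*\|_2^2\ge e^{\sqrt n}\big)\ge\frac12 .$$

The proof is in Appendix F. When the noise is slightly larger than expected, the rule must fit nearly $\sqrt n$ noise components before it can stop. For the Gaussian kernel, the corresponding eigenfunctions are far larger away from the sample than on it.

## 4. Polynomial smoothing

From now on $\alpha\in(0,1]$.

### 4.1. Smoothed complexity and out-of-sample variance

The in-sample variance at time $t$ is at most of order $A(t)/n$. The next lemma shows that passing to new covariates costs at most a factor $(1+t/n)^{1-\alpha}$. It allows $t$ to solve a fixed-point equation that depends on the design.

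**Lemma 4.1.** *Let Assumption 1 hold. Let $a$ be a deterministic, positive, continuous, non-increasing function on $(0,\infty)$, and let $\bar t$ be the unique solution of $A(t)=a(t)$. Then*
$$\mathbb EV(\bar t)\le\frac{C(\alpha,b)}n\,\mathbb E\big[A(\bar t)\,(1+\bar t/n)^{1-\alpha}\big].$$

*Proof.* Draw one more covariate $x_0$. Put $\widetilde K=(\mathbb K(x_i,x_j)/n)_{0\le i,j\le n}$ and $\widetilde A(t)=\operatorname{tr}\varphi(t\widetilde K)$. Let $\tilde t$ solve $\widetilde A(t)=a(t)$. It is a symmetric function of $x_0,\dots,x_n$.

*Comparison of the two times.* Cauchy interlacing gives $A(t)\le\widetilde A(t)\le A(t)+\varphi(t\|\widetilde K\|)$. Since $\hat\mu_1\ge b/n$, we have $\|\widetilde K\|\le\hat\mu_1+1/n\le(1+1/b)\hat\mu_1$. Thus $A\le\widetilde A\le C_1A$ with $C_1=1+(1+1/b)^2$. By (3),
$$\tilde t\le\bar t\le C_1^{1/\alpha}\,\tilde t.\tag{4}$$

*A pointwise bound.* Let $V(t,x_0)$ be $V(t)$ with $\hat v_i(x_0)^2$ in place of $\|\hat v_i\|_2^2$. With $k_0=(\mathbb K(x_j,x_0)/n)_{j\ge1}$, one has
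$$V(t,x_0)=\|(I+tK_n)^{-1}tk_0\|^2 .$$
Let $M=(I+t\widetilde K)^{-1}$. Block inversion gives $(M_{j0})_{j\ge1}=-M_{00}(I+tK_n)^{-1}tk_0$. Hence $V(t,x_0)=((M^2)_{00}-M_{00}^2)/M_{00}^2$.

Let $z$ be distributed according to the spectral measure of $t\widetilde K$ at coordinate $0$, so that $\mathsf E\,g(z)=g(t\widetilde K)_{00}$ for every function $g$. Put $w=1/(1+z)$ and $\ell=1/\mathsf Ew$. Then $V(t,x_0)=\ell^2\operatorname{Var}(w)$. There are two cases.

- If $\ell\le4$, then $V(t,x_0)\le16\,\mathsf E(1-w)^2\le16\,\mathsf E\varphi(z)$.
- If $\ell>4$, then $V(t,x_0)\le\ell^2\mathsf Ew=\ell$. By Markov's inequality, $w\le2/\ell$ with probability at least $1/2$. On that event $z\ge\ell/4>1$, so $\mathsf E\varphi(z)\ge\ell^\alpha/8$. By Jensen's inequality, $\ell\le1+\mathsf Ez\le1+t/n$.

Writing $\ell=\ell^\alpha\ell^{1-\alpha}$ in the second case, we obtain in both cases
$$V(t,x_0)\le16\,(1+t/n)^{1-\alpha}\,\varphi(t\widetilde K)_{00}.\tag{5}$$

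*Exchangeability.* The function $V(\cdot,x_0)$ is non-decreasing and satisfies the second inequality of (3). By (4), $\mathbb EV(\bar t)=\mathbb EV(\bar t,x_0)\le C_1^{2/\alpha}\,\mathbb EV(\tilde t,x_0)$. Apply (5) at $\tilde t$. Since $\tilde t$ is symmetric, $\varphi(\tilde t\widetilde K)_{00}$ may be replaced under the expectation by $\widetilde A(\tilde t)/(n+1)$. Finally, $\tilde t\le\bar t$ and $\widetilde A(\tilde t)\le C_1A(\bar t)$. ∎

### 4.2. Related work

Emergency stops go back to Blanchard and Mathé [4]. Harrach, Jahn and Potthast [9, Section 3.1] showed that, without one, the mean squared reconstruction error in an inverse problem can diverge. Their divergence comes from exponentially rare events, and convergence in probability still holds. Theorem 3.2 concerns prediction error, and convergence in probability fails.

For truncated SVD in the sequence model with two-sided polynomial decay, Stankewitz [16] found the analogue of the window $1/(2\beta)<\alpha<1/\beta$. He also identified the loss from oversmoothing, including the logarithm at the right endpoint. These features of Theorem 4.2 extend his findings to random design. The sequence model has no unseen covariates, so the out-of-sample term does not arise there.

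Under random design, Blanchard and Krämer [3] used the weight $\alpha=1$ for conjugate gradients, with a threshold tuned to the regularity. Celisse and Wahl [7] combined Tikhonov smoothing with an emergency stop and obtained adaptation over restricted ranges of smoothness. Nguyen and Mücke [13] recently obtained optimal rates in probability for all source and capacity exponents. They use a multi-scale rule with a capped running time, and its threshold constants depend on the parameters of the problem. Their rule covers all $\beta$, which one fixed $\alpha$ cannot do. Our bounds hold in expectation for the single uncapped test (2), whose threshold involves neither $s$ nor $R$.

Adding a covariate and using exchangeability is a classical device [8, 12]. What we add in Lemma 4.1 is the fractional-power bound (5) and its use at a design-dependent time.

### 4.3. Exact worst-case risk (random design)

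Let
$$\mathfrak R_n(\alpha,\beta,s)=\sup\ \mathbb E\|f^{\tau_\alpha}-f^*\|_2^2,$$
where the supremum runs over all input spaces and all $(\mathbb K,\mathbb P_X,f^*)$ satisfying Assumptions 1–3. The minimax rate for this class is $n^{-(2s+1)\beta/((2s+1)\beta+1)}$; see [6] and Appendix D.1. Define
$$t_n=\begin{cases}n^{1/(2s+1+1/\beta)}&\text{if }\alpha\beta<1\text{ or }\beta=1,\\ (n/\log n)^{1/(2s+1+\alpha)}&\text{if }\alpha\beta=1\text{ and }\beta>1,\\ n^{1/(2s+1+\alpha)}&\text{if }\alpha\beta>1,\end{cases}\qquad\psi_n=t_n^{-(2s+1)}.$$
In the first case $\psi_n$ is the minimax rate, and in the other two it is slower. Define also
$$\kappa(\alpha)=\max\Big\{\frac1{2\alpha}+\alpha-\frac52,\ -\frac{1+\alpha}2\Big\}.$$
The maximum equals the first entry for $\alpha\le1/3$ and the second for $\alpha\ge1/3$. The function $\kappa$ is decreasing.

**Theorem 4.2.** *Let $\alpha\in(0,1]$. Suppose either that $s=0$ and $\beta\ge1$, with either filter, or that $s>0$ and $\beta>1$, with gradient descent. Then*
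$$\mathfrak R_n(\alpha,\beta,s)\asymp\psi_n+\mathbb 1\{2\alpha\beta\le1\}\;n^{\kappa(\alpha)}.$$

The upper bound is proved in Appendices A–C and the lower bound in Appendix D.

Here is an informal account of the exponent for $\alpha\le1/3$. About $n$ eigenvalues of size $n^{-1/(2\alpha)}$ make the left side of (2) fluctuate by a constant. With probability bounded away from zero, the rule then runs past $T=n^{(1-\alpha)/(2\alpha)}$. This remains true after adding $n^\alpha$ rare covariate values, each of probability about $1/n$. Most of these values are absent from the sample, and the prediction at each can have variance $T/n$. The total is $n^\alpha T/n^2=n^{\kappa(\alpha)}$. Assumption 2 permits the construction exactly when $2\alpha\beta\le1$.

### 4.4. Consequences for the choice of $\alpha$

Solving $\kappa(\alpha)<0$ and $\kappa(\alpha)\le-1/2$ gives the distribution-free thresholds.

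**Corollary 4.3.** *Let $\beta=1$ and $s=0$. Then $\mathfrak R_n\to0$ if and only if $\alpha>(5-\sqrt{17})/4\approx0.219$. The minimax rate $n^{-1/2}$ is attained if and only if $\alpha\ge1-1/\sqrt2\approx0.293$.*

Neither threshold is visible in sample, where the risk is $O(n^{-1/2})$ for every $\alpha$ (see the remark ending Appendix C).

**Corollary 4.4.** *Let $\beta>1$. Gradient descent stopped at $\tau_\alpha$ attains the minimax rate for all $s\ge0$ if and only if $1/(2\beta)<\alpha<1/\beta$. If $\beta\ge2$, this condition is necessary and sufficient for each single $s$, and also for ridge regression with $s=0$.*

*Proof.* Sufficiency, and the necessity of $\alpha<1/\beta$, follow directly from Theorem 4.2. Suppose $\alpha\le1/(2\beta)$. Then $\kappa(\alpha)>-1$, while the minimax exponent tends to $-1$ as $s\to\infty$. If $\beta\ge2$, then $\kappa(\alpha)\ge-1/4$, while every minimax exponent is at most $-2/3$. ∎

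This window contains the range of [1, Corollary 4.4], and its two ends behave differently. The risk exponent is continuous at $\alpha=1/\beta$, but for $\beta\ge2$ it jumps at $\alpha=1/(2\beta)$. For example, with $s=0$:

| | $\alpha$ slightly above $1/(2\beta)$ | $\alpha=1/(2\beta)$ |
|---|---|---|
| $\beta=2$ | $n^{-2/3}$ | $n^{-1/4}$ |
| $\beta=4$ | $n^{-4/5}$ | $n^{13/8}$ |

In the model of Theorem 3.2 the eigenvalues decay geometrically, so Assumption 2 holds for every $\beta$ with a suitable $L$. Any $\alpha>0$ therefore replaces the divergence by a risk $O(n^{-1/(1+\alpha)})$.

The least favorable distributions in Theorem 4.2 vary with $n$. The inconsistency does not depend on this.

**Theorem 4.5.** *Let $0<\alpha<1/2$. Take the linear kernel on the unit sphere of $\ell_2$, and $f^*=0$. For a residual set of laws $\mathbb P_X$ in the weak topology,*
$$\mathbb E\|f^{\tau_\alpha}-f^*\|_2^2>n^{\kappa(\alpha)}/\log n\quad\text{for infinitely many }n.$$
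*In particular, for $\alpha<(5-\sqrt{17})/4$ there is a fixed distribution under which the risk is unbounded in $n$.*

The proof is in Appendix E.

## 5. Conclusion

Polynomial smoothing was introduced to reduce the variability of the empirical risk. Under random design it also does the work of an emergency stop, and Theorem 4.2 says exactly when it succeeds.

The results are asymptotic and assume Gaussian noise of known variance. The lower bounds for $\alpha>0$ use kernels built for the purpose, so a particular kernel and design may tolerate a smaller $\alpha$. We have not decided whether the risk tends to zero for each fixed distribution at the endpoint $\alpha=(5-\sqrt{17})/4$.

## Appendix A. Useful results

Write $\tau=\tau_\alpha$ and $N=n^{(1-\alpha)/2}$. With $z_i=t\hat\mu_i$, put
$$W(t)=\sum_i(1\wedge z_i)^{2\alpha},\qquad B(t)=\sum_iz_i^\alpha\rho_t(\hat\mu_i)^2G_i^2,\qquad\Theta(t)=\frac1t\big\|(I+t\widehat\Sigma)\rho_t(\widehat\Sigma)f^*\big\|_{\mathcal H}^2.$$
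Using $z^{1+\alpha}\le(1+z)^2$, (1) and $\|f^*\|_{\mathcal H}\le R$, we get
$$B(t)\le n\Theta(t)\le nR^2/t.\tag{6}$$
The ratio $B/A$ is non-increasing, since $t^{-\alpha}B(t)$ is non-increasing and $t^{-\alpha}A(t)$ is non-decreasing.

**Lemma A.1.**

1. *$A(t)\le t$ and $V(t)\le t$ for all $t$, and $A(t)\ge b^2t^\alpha/4$ for $t\ge n$.*
2. *$W\le N^{2/(1+\alpha)}A^{2\alpha/(1+\alpha)}$. In particular, $\sqrt W\le N+A$.*
3. *$\mathbb EA(t_n)\lesssim n\psi_n$.*

*Proof.* (1) The first two bounds follow from $\varphi(z)\le z$, $\operatorname{tr}K_n\le1$ and $\|\hat v_i\|_2\le1$. For the third, the eigenvalues $\hat\mu_i\ge b/(2n)$ sum to at least $b/2$. When $t\ge n$, each of them satisfies $\varphi(z_i)\ge t^\alpha\hat\mu_i\,b/2$.

(2) Apply Hölder's inequality and $(1\wedge z)^{1+\alpha}\le\varphi(z)$.

(3) For $\beta=1$, use $A(t)\le t$. Now let $\beta>1$, and let $g\ge0$ be concave with $g(0)=0$. Apply Jensen's inequality to each diagonal entry of $g(\widehat\Sigma)$ in an eigenbasis of $\Sigma$, and then to the expectation. This gives
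$$\mathbb E\operatorname{tr}g(\widehat\Sigma)\le\operatorname{tr}g(\Sigma).\tag{7}$$
Take $g(\mu)=t\mu\wedge(t\mu)^\alpha\ge\varphi(t\mu)$. For $t\ge1$ we obtain
$$\mathbb EA(t)\lesssim t^{1/\beta}+t^\alpha\sum_{j\le t^{1/\beta}}j^{-\alpha\beta}.$$
At $t=t_n$, this is $O(n\psi_n)$ in each of the three cases. ∎

If $\beta>1$, fix $p\in(1/\beta,1)$. If also $2\alpha\beta>1$, choose $p<2\alpha$. Put $T_1=n^{1/(2s+1+\alpha/2)}$, so that $t_n\le T_1$.

**Lemma A.2.** *Under the conditions of Theorem 4.2, there is an event $\Omega$, depending only on the design, with $\mathbb P(\Omega^c)\lesssim n^{-1-1/\alpha}$, on which:*

*(a) $\|h\|_2^2\le4(\|h\|_n^2+\|h\|_{\mathcal H}^2/T_1)$ for all $h\in\mathcal H$;*

*(b) $\Theta(t)\le C_*t^{-2s-1}$ for $0<t\le T_1$, and for all $t>0$ if $s=0$;*

*(c) if $\beta>1$, then $\sum_i\hat\mu_i^p\lesssim1$, and $A(t)\gtrsim t^\alpha$ for $t\ge1$.*

*Proof.* (a) We use [15, Lemma 5]: if $\frac9n\log\frac n\delta\le\lambda\le\|\Sigma\|$, then $\Sigma\preceq4(\widehat\Sigma+\lambda I)$ with probability at least $1-\delta$. The inequality is trivial for $\lambda>\|\Sigma\|$. Take $\lambda=1/T_1$ and $\delta=n^{-1-1/\alpha}$.

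(b) For $s=0$ this is (6). For $0<s\le1/2$, part (a) and the operator monotonicity of $x^{2s}$ give $f^*=(\widehat\Sigma+T_1^{-1}I)^sh'$ with $\|h'\|_{\mathcal H}\le4^sR$.

For $s>1/2$, Hoeffding's inequality in Hilbert space gives $\|\Sigma-\widehat\Sigma\|_{\rm HS}\lesssim\sqrt{\log n/n}$ with the required probability. The standard perturbation bounds for powers of positive contractions then give
$$\|\Sigma^s-\widehat\Sigma^s\|\le(1\vee s)\|\Sigma-\widehat\Sigma\|_{\rm HS}^{1\wedge s}\le T_1^{-s}.$$
The last step uses $(1\wedge s)/2>s/(2s+1)$. Hence $\|f^*-\widehat\Sigma^sh\|_{\mathcal H}\le RT_1^{-s}$.

In both cases, (b) follows from $\rho_t(\mu)\le e^{-t\mu}$ and $\sup_{z\ge0}(1+z)^{1+s}e^{-z}<\infty$.

(c) Let $K=nK_n$ and $F=\operatorname{tr}K^p$. Let $F_j$ be the same quantity with $x_j$ deleted. Interlacing gives $F_j\le F$. Jensen's inequality, applied in an eigenbasis of the reduced matrix, gives $F_j\ge\sum_{l\ne j}(K^p)_{ll}$. Hence
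$$0\le F-F_j\le(K^p)_{jj}\le K_{jj}^p\le1,\qquad\sum_j(F-F_j)\le F.$$
A function of independent variables with these self-bounding properties satisfies [5, Theorem 6.12]
$$\mathbb P(F\ge\mathbb EF+x)\le\exp\big(-x^2/(2\mathbb EF+2x/3)\big).$$
By (7), $\mathbb EF\lesssim n^p$. Taking $x=n^p$ proves the first claim. The inequality $b\le\hat\mu_1^{1-p}\sum_i\hat\mu_i^p$ then gives $\hat\mu_1\gtrsim1$, which proves the second. ∎

## Appendix B. Bias and variance at the stopping time

Put $D(t)=\sum_iz_i^\alpha(1-\rho_t(\hat\mu_i)^2Z_i^2)$. For $t>0$, we have $\tau>t$ if and only if $D(t)<0$. By (1), $z_i^\alpha\rho_t(\hat\mu_i)^2\le(1\wedge z_i)^\alpha$, and
$$A/2-B\le\mathbb E_\varepsilon D\le4A,\qquad\operatorname{Var}_\varepsilon D\le2W+4B.\tag{8}$$
For a quadratic polynomial in Gaussian variables, each $L^{2q}$ norm is at most a constant multiple of the $L^2$ norm. Markov's inequality thus gives, for every $q\ge1$,
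$$\mathbb P_\varepsilon(\tau>t)\le C_q\Big(\frac{W(t)+A(t)}{A(t)^2}\Big)^q\qquad\text{whenever }B(t)\le A(t)/4.\tag{9}$$

**Lemma B.1 (bias).** *On $\Omega$, for $0<t\le T_1$,*
$$\mathbb E_\varepsilon\|\rho_\tau(\widehat\Sigma)f^*\|_2^2\lesssim\Theta(t)+\frac{1+A(t)+\sqrt{W(t)}}n.$$

*Proof.* We omit the argument $\hat\mu_i$ of the filters. Apply Lemma A.2(a) with $1/T_1\le1/t$, and split the spectrum of $\widehat\Sigma$ at $1/t$. Below $1/t$, including the null space, we have $\rho_t\ge e^{-2}$. Therefore
$$\|\rho_\tau(\widehat\Sigma)f^*\|_2^2\le8e^4\Theta(t)+\frac8n\sum_iz_i^\alpha\rho_\tau^2G_i^2.$$
If $\tau\ge t$, the sum is at most $B(t)$.

If $\tau<t$, we use the pathwise comparison of [2] and [1, Theorem 3.1]. The inequality in (2) holds at time $\tau$, so
$$\sum_iz_i^\alpha(\rho_\tau-\rho_t)^2Z_i^2\le\sum_iz_i^\alpha(\rho_\tau^2-\rho_t^2)Z_i^2\le D(t).$$
Write $\rho_\tau G_i=\rho_tG_i+(\rho_\tau-\rho_t)Z_i-(\rho_\tau-\rho_t)\varepsilon_i$, and note that $0\le\rho_\tau-\rho_t\le\gamma_t$.

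In both cases we get
$$\sum_iz_i^\alpha\rho_\tau^2G_i^2\le3B(t)+3D(t)_++3\sum_iz_i^\alpha\gamma_t^2\varepsilon_i^2.$$
By (1), the last sum has mean at most $2A(t)$. Conclude with (8) and (6). ∎

The next lemma exploits the ordering of the filters, in the spirit of [11].

**Lemma B.2 (variance).** *Fix the design. If $\mathbb P_\varepsilon(\tau>u\bar t)\le C_0u^{-6}$ for all $u\ge1$, then $\mathbb E_\varepsilon\|\xi^\tau\|_2^2\le C(C_0)\,V(\bar t)$.*

*Proof.* For $0<t\le T$, the ratio $\gamma_t(\mu)/\gamma_T(\mu)$ lies in $[0,1]$ and is non-decreasing in $\mu$. For ridge regression this is immediate. For gradient descent, write $\gamma_t=1-e^{-ty}$ with $y$ increasing in $\mu$. The claim holds because $\partial_y\log\gamma_t=t/(e^{ty}-1)$ decreases in $t$.

By Abel summation, $\xi^t$ is therefore a convex combination of $0$ and the partial sums of the series defining $\xi^T$. Doob's inequality, the Gaussian fourth-moment bound and (3) give
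$$\mathbb E_\varepsilon\sup_{t\le T}\|\xi^t\|_2^4\lesssim\mathbb E_\varepsilon\|\xi^T\|_2^4\lesssim V(T)^2.$$
Split according to the events $\{\tau\le\bar t\}$ and $\{2^{j-1}\bar t<\tau\le2^j\bar t\}$, $j\ge1$. By Cauchy–Schwarz and (3),
$$\mathbb E_\varepsilon\|\xi^\tau\|_2^2\lesssim V(\bar t)\Big(1+\sqrt{C_0}\sum_{j\ge1}4^j\,2^{-3(j-1)}\Big).\qquad∎$$

## Appendix C. Proof of the upper bound in Theorem 4.2

Put $N'=0$ if $\beta>1$ and $2\alpha\beta>1$, and $N'=N$ otherwise. We prove the bound $\psi_n+\mathbb 1\{N'>0\}n^{\kappa(\alpha)}$. This suffices, since $n^{\kappa(\alpha)}\le\psi_n$ when $\beta=1$, $s=0$ and $\alpha>1/2$.

Recall that $f^\tau-f^*=\xi^\tau-\rho_\tau(\widehat\Sigma)f^*$. When $N'=0$, Lemma A.2(c) gives, on $\Omega$,
$$W(t)\lesssim t^p\quad\text{and}\quad A(t)\gtrsim t^\alpha\qquad\text{for }t\ge1,\text{ where }p<2\alpha.\tag{10}$$

*Step 1: the bias on $\Omega$.* By (10) or Lemma A.1(2), $\sqrt{W(t_n)}\lesssim N'+A(t_n)$. Lemma B.1 at $t_n$, with Lemmas A.2(b) and A.1(3), gives
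$$\mathbb E\big[\|\rho_\tau(\widehat\Sigma)f^*\|_2^2\,\mathbb 1_\Omega\big]\lesssim\psi_n+N'/n.$$
Note that $N/n=n^{-(1+\alpha)/2}\le n^{\kappa(\alpha)}$.

*Step 2: the tail of $\tau$ on $\Omega$.* Let $\bar t$ solve $A(t)=a(t)$, where
$$a(t)=N'+4C_*nt^{-2s-1}.$$
Let $t_c\le\bar t$ solve the same equation with $N'$ replaced by $0$.

If $s>0$, then $\beta>1$, and on $\Omega$ we have $A(T_1)\gtrsim T_1^\alpha$. Since $nT_1^{-2s-1}=T_1^{\alpha/2}$, it follows that $t_c\le T_1$. So for every $s\ge0$, (6) and Lemma A.2(b) give $B(t_c)\le A(t_c)/4$. By monotonicity, $B\le A/4$ on $[\bar t,\infty)$.

Let $t=u\bar t$ with $u\ge1$.

- If $N'=N$, then $A(t)\ge u^\alpha N$ by (3). Lemma A.1(2) gives $(W+A)/A^2\le2u^{-\alpha}$.
- If $N'=0$, note that $\bar t\ge1$, because $A(1)\le1\le a(1)$. Then (10) gives $(W+A)/A^2\lesssim u^{p-2\alpha}+u^{-\alpha}$.

Taking $q$ large in (9) verifies the hypothesis of Lemma B.2. Hence $\mathbb E_\varepsilon\|\xi^\tau\|_2^2\lesssim V(\bar t)$ on $\Omega$.

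*Step 3: the mean of $V(\bar t)$.* For every design, monotonicity gives $A(\bar t)\le A(t_n)+a(t_n)$. Thus $\mathbb EA(\bar t)\lesssim n\psi_n+N'$.

If $\bar t\ge n$, Lemma A.1(1) gives
$$b^2\bar t^{\,\alpha}/4\le A(\bar t)\le N'+4C_*.$$
When $N'=0$, this is impossible for large $n$. When $N'=N$, it implies $A(\bar t)\lesssim N$ and $\bar t\lesssim N^{1/\alpha}$. Lemma 4.1 now yields
$$\mathbb EV(\bar t)\lesssim\psi_n+\mathbb 1\{N'>0\}\Big(\frac Nn+N^{1/\alpha}n^{\alpha-2}\Big).$$
The two terms in parentheses are $n^{-(1+\alpha)/2}$ and $n^{1/(2\alpha)+\alpha-5/2}$.

*Step 4: the complement of $\Omega$.* Repeat Step 2 with $a(t)=N+4R^2n/t$, using (6) in place of Lemma A.2(b). The argument is now valid for every design. With Lemma A.1(1), it gives
$$\mathbb E_\varepsilon\|\xi^\tau\|_2^2\lesssim V(\bar t)\le\bar t\lesssim n\vee N^{1/\alpha}\le n^{1/\alpha}.$$
The squared bias is always at most $R^2$. Hence $\Omega^c$ contributes $O(1/n)$ to the risk. ∎

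*Remark.* Lemmas B.1 and B.2 also hold for the norm $\|\cdot\|_n$, with $\|\hat v_i\|_2^2$ replaced by $\hat\mu_i$ in the definition of $V$. Then $V\le A/n$, so the in-sample risk is $O(\psi_n+N/n)$. For $\beta=1$ and $s=0$, this is $O(n^{-1/2})$.

## Appendix D. Proof of the lower bound in Theorem 4.2

All kernels in this appendix have unit diagonal. Sections D.1 and D.2 use $\mathbb K(x,x')=\mathbb 1\{x=x'\}$ on $\mathbb N$. For this kernel, $\Sigma$ and $\widehat\Sigma$ are diagonal, and their entries are the probabilities and the empirical frequencies.

### D.1. The minimax term

This argument is standard. Let $k=\lceil n^{1/((2s+1)\beta+1)}\rceil$ and $\lambda=(2k)^{-\beta}$. Give mass $\lambda$ to each of $2,\dots,k+1$, and give the remaining mass to $1$. Put $\theta=R\wedge\frac12$. Consider the functions equal to $\pm\theta\lambda^s/\sqrt k$ at each of $2,\dots,k+1$ and to zero elsewhere.

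Assumptions 1–3 hold. Changing one sign gives Kullback–Leibler divergence $2\theta^2n\lambda^{2s+1}/k\le1/2$. By Assouad's lemma, every estimator has worst-case risk at least of order $\lambda^{2s+1}$. This is $\psi_n$ when $\alpha\beta<1$ or $\beta=1$.

### D.2. Oversmoothing

Let $\beta>1$ and $\alpha\beta\ge1$. Put $S_n=nt_n^{-2s-1-\alpha}$, which equals $\log n$ if $\alpha\beta=1$ and $1$ otherwise. Let $k=\lceil t_n^{1/\beta}\rceil$, and take $\mathbb P(X=j)=\mu_j$ proportional to $j^{-\beta}$ on $\{1,\dots,k\}$. Let $f^*=\theta\mu_k^s\mathbb 1_{\{k\}}$ with $0<\theta\le R$. Assumptions 1–3 hold, and $\mu_k\asymp1/t_n$.

The quantity $n\mu_k$ grows polynomially in $n$. By Chernoff's bound, with probability tending to one, every frequency $\hat p_j$ lies in $[\mu_j/2,2\mu_j]$. On this event, at $t=\sqrt{t_n}$,
$$A(t)\gtrsim t^\alpha\sum_{j\le t^{1/\beta}}j^{-\alpha\beta}\gtrsim t^\alpha S_n,\qquad W(t)\le t^\alpha\sum_j\hat p_j^\alpha\lesssim t^\alpha S_n,\qquad B(t)\lesssim\theta^2t^\alpha S_n.$$
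Choose $\theta$ to be a small constant. Then (9) gives $\mathbb P(\tau>t)\to0$.

We have $f^\tau(k)=\gamma_\tau(\hat p_k)\bar y_k$, where $\bar y_k$ is the average response at $k$. On $\{\tau\le t\}$, $\gamma_\tau(\hat p_k)\le4t\mu_k\to0$. Also $\bar y_k/f^*(k)\to1$ in probability, because $n\mu_k^{2s+1}\to\infty$. With probability tending to one, the loss is therefore at least $\mu_kf^*(k)^2/4\asymp\psi_n$.

### D.3. Late stopping

**Lemma D.1.** *Let $0<\alpha<1/2$. Take the linear kernel on the unit sphere of $\ell_2$, and $f^*=0$. For every finitely supported law $Q_0$ on the sphere, there are laws $Q_n$ converging weakly to $Q_0$ such that, for all large $n$, under $\mathbb P_X=Q_n$,*
$$\mathbb E\|f^\tau\|_2^2\ge c(Q_0,\alpha)\,n^{\kappa(\alpha)}.$$
*If $Q_0$ is a point mass and $2\alpha\beta\le1$, then $Q_n$ satisfies Assumption 2 for large $n$.*

*Proof.* Constants in this proof may depend on $Q_0$.

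*Construction.* Let $E_0$ be the span of the support of $Q_0$, and let $d_0=\dim E_0$. The second-moment operator $\Sigma_0$ of $Q_0$ is invertible on $E_0$. For a small constant $c_0>0$, put
$$T=n^{(1-\alpha)/(2\alpha)},\qquad\lambda=n^{-1/(2\alpha)},\qquad k=\lceil(n\wedge T)^\alpha\rceil,\qquad m=\lfloor c_0n\rfloor .$$
Then $\lambda^\alpha=T\lambda=n^{-1/2}$, and $\nu:=k/T+m\lambda\to0$.

Choose orthonormal vectors $e_1,\dots,e_k,e'_1,\dots,e'_m$ orthogonal to $E_0$. An *ordinary* covariate is
$$X=\sqrt{1-\nu}\,X_0+T^{-1/2}\sum_{j\le k}\zeta_je_j+\sqrt\lambda\sum_{j\le m}\zeta'_je'_j,$$
where $X_0\sim Q_0$ and the $\zeta_j,\zeta_j'$ are independent uniform signs. It has unit norm and second moment
$$\Lambda=(1-\nu)\Sigma_0\oplus T^{-1}I_k\oplus\lambda I_m .$$
Under $Q_n$, the covariate equals $e_j$ with probability $1/(8n)$ for each $j\le k$, and it is ordinary otherwise. Since $\nu\to0$ and $k/n\to0$, the laws $Q_n$ converge weakly to $Q_0$.

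Suppose that $d_0=1$ and $2\alpha\beta\le1$. Then $\mu_1\le1$. The next $k$ eigenvalues are at most $2/(n\wedge T)\le(k+1)^{-\beta}$. The remaining ones are at most $\lambda\le n^{-\beta}$, and the rank is at most $n$. So Assumption 2 holds.

*The sample.* Let $n_j$ count the occurrences of $e_j$. By Markov's inequality, $\sum_jn_j\le k/2$ with probability at least $3/4$.

For ordinary $X$, the vector $\Lambda^{-1/2}X$ is isotropic, with sub-Gaussian norm bounded in terms of $Q_0$. We use [17, Theorem 5.39]: for $n'$ independent such vectors in dimension at most $c'n'$, the empirical second-moment matrix has spectrum in $[1/2,2]$ with probability at least $1-2e^{-c'n'}$. Here $c'>0$ depends only on the sub-Gaussian norm. Hence, for small $c_0$, with probability at least $1/2$,
$$\sum_jn_j\le\frac k2\qquad\text{and}\qquad\tfrac14\Lambda'\preceq\widehat\Sigma\preceq2\Lambda',\quad\text{where }\Lambda'=\Lambda+\sum_j\frac{n_j}n\,e_j\otimes e_j.\tag{11}$$
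Fix such a design, and restrict all operators to the range of $\Lambda$.

*The rule runs past $T$.* Let $J$ index the $m$ smallest eigenvalues of $\widehat\Sigma$. By (11), they lie in $[\lambda/4,2\lambda]$, and
$$\sum_{i\notin J}\hat\mu_i^\alpha\le2\Big(d_0+kT^{-\alpha}+n^{-\alpha}\sum_jn_j\Big)\le2d_0+6.$$
For $i\in J$, put $a_i=\hat\mu_i^\alpha\rho_T(\hat\mu_i)^2\asymp n^{-1/2}$. By (1), $\sum_{i\in J}(\hat\mu_i^\alpha-a_i)\le m\cdot2\lambda^\alpha\cdot8T\lambda\le16$. Thus $\tau>T$ whenever
$$\sum_{i\in J}a_i(\varepsilon_i^2-1)>2d_0+22.$$
The left side has variance of order one. The Berry–Esseen theorem gives $\mathbb P_\varepsilon(\tau>T)\ge c>0$.

*The variance at $T$.* We have $V(T)=\frac1n\operatorname{tr}(\Sigma\,g(\widehat\Sigma))$, where
$$\frac1{g(\mu)}=\frac{(1+T\mu)^2}{T^2\mu}=\mu+\frac2T+\frac1{T^2\mu}.$$
At least $k/2$ indices $j$ have $n_j=0$. For these, (11) gives $\langle e_j,\widehat\Sigma e_j\rangle\le2/T$ and $\langle e_j,\widehat\Sigma^{-1}e_j\rangle\le4T$. By Jensen's inequality,
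$$\langle e_j,g(\widehat\Sigma)e_j\rangle\ge\langle e_j,g(\widehat\Sigma)^{-1}e_j\rangle^{-1}\ge T/8.$$
Moreover, $\Sigma\succeq\frac18(T^{-1}+n^{-1})\sum_je_j\otimes e_j$. Hence
$$V(T)\ge\frac k{128\,n}\Big(1+\frac Tn\Big)\ge\frac{n^{\kappa(\alpha)}}{128}.$$
Lemma 2.1 completes the proof. ∎

The only case with $2\alpha\beta\le1$ not covered by Lemma D.1 is $\alpha=1/2$, $\beta=1$. There $s=0$ and $n^{\kappa(\alpha)}\le\psi_n$. This completes the proof of Theorem 4.2. ∎

## Appendix E. Proof of Theorem 4.5

Let $r_n(Q)$ be the risk under $\mathbb P_X=Q$. We first show that $r_n$ is lower semicontinuous.

Because $\alpha>0$, the quantity $Y^\top K_n^\alpha\rho_t(K_n)^2Y-\operatorname{tr}K_n^\alpha$ is jointly continuous in $(t,K_n,Y)$. It is strictly positive for $t<\tau$ and strictly negative for $t>\tau$. Hence $\tau$ is continuous in $(K_n,Y)$.

With $k_0$ as in Lemma 4.1, we have $f^t(x_0)=k_0^\top g_t(K_n)Y$, where $g_t(\mu)=\gamma_t(\mu)/\mu$ extends continuously to $\mu=0$. So $f^\tau(x_0)^2$ is a non-negative continuous function of $(x_0,\dots,x_n,Y)$. The law of $Y$ is standard Gaussian for every $Q$. By the portmanteau theorem, $r_n$ is weakly lower semicontinuous.

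The sets $U_l=\bigcup_{n\ge l}\{Q:r_n(Q)>n^{\kappa(\alpha)}/\log n\}$, $l\ge2$, are therefore open. They are dense by Lemma D.1, since finitely supported laws are dense. The laws on the unit sphere of $\ell_2$ form a Polish space, so Baire's theorem shows that $\bigcap_lU_l$ is a dense $G_\delta$ set. ∎

## Appendix F. Proof of Theorem 3.2

The functions $x^je^{-x^2/2}/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of $\mathcal H$. Let $\mathcal H_k$ be the span of the first $k$ of them, and let $\Pi_k$ be the orthogonal projection onto $\mathcal H_k$. Almost surely $r=n$.

*Step 1: population norms on $\mathcal H_k$.* We claim that
$$\|h\|_2\ge3^{-k}\|h\|_{\mathcal H}\qquad\text{for }h\in\mathcal H_k.\tag{12}$$
Write $h=P(x)e^{-x^2/2}$ with $P=\sum_jP_jx^j$. Then $\|h\|_{\mathcal H}^2=\sum_jj!\,P_j^2=:|P|^2$, and $\|h\|_2^2=3^{-1/2}\,\mathbb EP(X/\sqrt3)^2$.

Let $q_j(x)=\mathrm{He}_j(\sqrt3x)/\sqrt{j!}$, where $\mathrm{He}_j$ is the Hermite polynomial. The $q_j$ are orthonormal for the law of $X/\sqrt3$, and
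$$\sqrt{j+1}\,q_{j+1}=\sqrt3\,xq_j-q_j'/\sqrt3.$$
On polynomials of degree at most $j$, multiplication by $x$ and differentiation both have $|\cdot|$-norm at most $\sqrt{j+1}$. Hence $|q_j|\le(4/\sqrt3)^j$. Expanding $P$ in the $q_j$ and applying Cauchy–Schwarz gives
$$|P|^2\le\sqrt3\,\|h\|_2^2\sum_{j<k}(16/3)^j\le9^k\|h\|_2^2.$$

*Step 2: empirical norms on $\mathcal H_k^\perp$.* With probability tending to one, $\max_jx_j^2\le4\log n$. Fix such a design. For large $n$ and all $k\ge n^{1/3}$,
$$\|(I-\Pi_k)\mathbb K(\cdot,x_j)\|_{\mathcal H}^2=e^{-x_j^2}\sum_{l\ge k}\frac{x_j^{2l}}{l!}\le\frac{(4\log n)^k}{k!}\le n^{-k/4}.$$
Therefore
$$\|h\|_n^2\le n^{-k/4}\|h\|_{\mathcal H}^2\quad\text{for }h\perp\mathcal H_k,\qquad\text{and}\qquad\hat\mu_{k+1}\le n^{-k/4}.\tag{13}$$

*Step 3: empirical eigenfunctions out of sample.* Let $m=\lceil16\sqrt n/\log n\rceil$ and $J=\{m+1,\dots,2m\}$. By (13), $\hat\mu_i\le e^{-4\sqrt n}$ for $i>m$.

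Fix $i\in J$. Put $k=\lceil8\log(1/\hat\mu_i)/\log n\rceil\ge2m$ and $h=(I-\Pi_k)\hat v_i$. By (13),
$$\hat\mu_i\|h\|_{\mathcal H}^4=\hat\mu_i\langle h,\hat v_i\rangle_{\mathcal H}^2\le\|h\|_n^2\le\hat\mu_i^2\|h\|_{\mathcal H}^2.$$
So $\|h\|_2\le\|h\|_{\mathcal H}\le\hat\mu_i^{1/2}$. For large $n$ we have $3^{-k}\ge\frac13\hat\mu_i^{1/8}$, and (12) gives
$$\|\hat v_i\|_2\ge3^{-k}\big(1-\hat\mu_i^{1/2}\big)-\hat\mu_i^{1/2}\ge\hat\mu_i^{1/4}.$$
Consequently,
$$\|\hat v_i\|_2/\sqrt{\hat\mu_i}\ge e^{\sqrt n}\qquad\text{for all }i\in J.\tag{14}$$

*Step 4: the rule reaches these components.* We have $\sum_{i>m}G_i^2\le ne^{-4\sqrt n}\|f^*\|_{\mathcal H}^2\to0$. Replacing $G_i$ by zero for $i>m$ thus changes the law of $(Z_i)_i$ by $o(1)$ in total variation. We make this replacement. Since $m=o(\sqrt n)$, the central limit theorem shows that the event
$$\mathcal E=\Big\{\sum_{i>2m}Z_i^2>ne^{4/n}\Big\}\cap\Big\{\min_{i\in J}|Z_i|\ge\frac1n\Big\}$$
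has probability tending to $1/2$.

Let $T=1/(n\hat\mu_{2m})$. By (1), $\rho_T(\hat\mu_i)^2\ge e^{-4/n}$ for $i>2m$. So $\tau_0>T$ on $\mathcal E$, and then $\gamma_{\tau_0}(\hat\mu_i)\ge1/(2n)$ for $i\in J$.

*Step 5: the components do not cancel.* Condition on everything except the signs of $Z_i$, $i\in J$. This determines $\mathcal E$ and $\tau_0$, and the signs remain independent and uniform. On $\mathcal E$, (14) gives
$$f^{\tau_0}-f^*=h_0+\sum_{i\in J}\operatorname{sign}(Z_i)\,h_i,\qquad\|h_i\|_2\ge\delta_n:=\frac{e^{\sqrt n}}{2n^{5/2}}\quad(i\in J),$$
where $h_0$ and the $h_i$ are fixed by the conditioning.

We use Kleitman's theorem [10]: given $m$ vectors of norm at least $\delta$ in a Hilbert space, at most $\binom m{\lfloor m/2\rfloor}$ of their $2^m$ signed sums lie in any open ball of radius $\delta$. Hence, on $\mathcal E$, we have $\|f^{\tau_0}-f^*\|_2\ge\delta_n$ with conditional probability $1-O(m^{-1/2})$. Since $\delta_n^2\ge e^{\sqrt n}$ for large $n$, the theorem follows. ∎
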